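# Assortment Optimization under the Nonparametric Tree Choice Model with Arbitrary Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the assortment problem when the $n$ products are the nodes of a rooted tree and every preference list is a path in that tree. Paul, Davis and Feldman solve this problem exactly when each path moves only toward, or only away from, the root. We allow all paths. Let $h$ be the largest number of nodes, on one root-to-leaf path, at which some list changes direction.

First, for every fixed $h$, we give a polynomial-time algorithm that earns a fraction $\rho_h$ of the optimal revenue. Here $\rho_0=1$, $\rho_1=1/4$ and $\rho_h\sim(\ln h)/h$. The case $h=0$ is the earlier theorem. Second, with no restriction on $h$, we give a polynomial-time algorithm that comes within a factor $(1+o(1))\ln n/(\ln\ln n)^2$ of the optimum. Both guarantees also hold under a cardinality constraint.

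Third, we prove lower bounds. For every fixed $h\ge1$, achieving any constant fraction above $\rho_h$ is NP-hard. The second guarantee is optimal up to a factor $O(\ln\ln n)$ under the Exponential Time Hypothesis, and up to a constant factor if the Projection Games Conjecture also holds.

## 1 Introduction

### Overview and Motivation

A ranking-based choice model describes each customer by a list of products, from which she buys the first one on offer. Such models can express very general substitution patterns, but this generality makes it hard to choose an assortment. With unrestricted lists on $n$ products, it is NP-hard to approximate the optimal revenue within a factor $n^{1-\epsilon}$ [3].

Paul, Davis and Feldman [15] restore tractability by placing the products on a rooted tree and taking the lists to be paths. Their main result, Theorem 3.1 of [15], is an exact polynomial-time dynamic program. It requires every path to be *linear*, meaning that it travels in one direction relative to the root.

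This requirement excludes a natural behavior. Suppose that general products lie near the root and specialized products near the leaves. A customer may look for one specialized product, fall back on more general ones, and then try a different specialty. Her list climbs the tree, turns, and descends. Her purchase in one branch then depends on what is offered in another, and the dynamic program no longer applies.

In this paper we remove the linearity requirement and determine how much revenue an efficient algorithm can still guarantee.

### Contributions

We measure the departure from linearity by the *turning depth* $h$, the largest number of nodes on one root-to-leaf path at which lists turn. The model of [15] is the case $h=0$.

First, we find the exact approximation threshold for every fixed $h$. We define a constant $\rho_h$ and give a deterministic polynomial-time algorithm that earns at least $\rho_h$ times the optimum (Theorem 3.4). For $h\ge1$ and any $\epsilon>0$, earning $\rho_h+\epsilon$ times the optimum is NP-hard (Theorem 5.3). The constants satisfy
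$$\rho_0=1,\qquad \rho_1=\frac14,\qquad \frac{\ln h-O(\ln\ln h)}{h}\le\rho_h\le\frac{\ln(h+1)}{h}.$$
The algorithm cuts each list at its turn, solves the resulting linear instance, and then deletes products in a correlated way. The same recursion governs both the best deletion rule and the value of our hard instances, which is why the two bounds meet.

Second, we treat instances of any turning depth. We give a deterministic polynomial-time algorithm with approximation factor $(1+o(1))\ln n/(\ln\ln n)^2$ (Theorem 4.2). The Exponential Time Hypothesis (ETH) rules out a factor $o(\ln n/(\ln\ln n)^3)$. ETH and the Projection Games Conjecture together rule out $o(\ln n/(\ln\ln n)^2)$ (Theorem 5.4).

Both algorithms keep their guarantees when the number of offered products is limited (Corollary 4.3).

### Related Literature

The closest work is [15], published in revised form as [16]. It generalizes the intree and outree models of Honhon, Jonnalagedda and Pan [10]. Our Lemma 3.1 is its dynamic program with one extra counter. Aouad, Farias and Levi [2] give exact algorithms for other structured families of lists.

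To our knowledge, the only earlier guarantees for arbitrary paths in a tree are those that hold for all lists. Aouad, Farias, Levi and Segev [3] obtain factors that are linear in $n$, logarithmic in the ratio of the extreme revenues, or linear in the maximum list length. Feldman, Paul and Topaloglu [7] improve the guarantee for short lists. None of these factors is bounded in terms of $h$.

Several of our tools come from elsewhere. Withholding products at random appears in [3, 7], and in the $1/4$-approximation for graph pricing of Balcan and Blum [5]. The recursion in Lemma 4.1 is a standard one for packing subtrees in a tree; see [6]. Gamzu and Segev [8] obtain an $O(\log n/\log\log n)$ factor for the related tollbooth problem, also by splitting a tree at a polylogarithmic scale.

The case $h=1$ of our hardness result parallels Lee's $1/4$-hardness of graph pricing [13], which starts from Unique Games. We borrow two devices from that line of work. One is the use of widely separated prices [12]. The other is an acyclic digraph whose directed cuts are all small [1], which we realize by a multiscale construction in the spirit of [9]. Our reduction starts from ordinary Label Cover.

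Section 2 describes the model. Section 3 gives the algorithm for bounded turning depth, and Section 4 the algorithm for general instances. Section 5 proves the lower bounds, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 Tree Choice Model with Arbitrary Paths

The products $N=\{1,\dots,n\}$ are the nodes of a rooted tree $T$ with root $\bar r$ and arbitrary degrees. Product $i$ has revenue $r_i>0$. Each customer class $g\in\mathcal G$ has an arrival probability $\lambda_g$ and a preference list $\sigma_g$, which is a simple path of $T$ traversed in a given direction. All data are rational.

For a list $\sigma$ and an assortment $S\subseteq N$, let $\operatorname{rev}(\sigma,S)$ be the revenue of the first product of $S$ on $\sigma$, or zero if there is none. The assortment problem is
$$R^*=\max_{S\subseteq N}R(S),\qquad R(S)=\sum_{g\in\mathcal G}\lambda_g\operatorname{rev}(\sigma_g,S).$$

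We write $C_i$ for the children of $i$ and $T_i$ for the subtree rooted at $i$. A *predecessor* is a proper ancestor. We place an artificial node $0$ above the root and set $T_0=N$. We let $\phi_i(S)$ be the closest predecessor of $i$ in $S\cup\{0\}$. The *height* of $S$ is the largest number of its products on one root-to-leaf path.

Let $w_g$ be the node of $\sigma_g$ closest to the root. Class $g$ is *linear* if $w_g$ is an endpoint of $\sigma_g$. Otherwise $g$ is *turning*, and $w_g$ is a *turning node*. The *turning depth* of the instance is the height of the set of turning nodes.

## 3 Main Algorithm

The algorithm first optimizes an upper bound on $R$. It then deletes some of the chosen products, so that turning customers can reach the second parts of their lists.

### 3.1 A Linear Relaxation

For a turning class $g$, let $\sigma_g^\uparrow$ be the part of its list that ends at $w_g$, and let $\sigma_g^\downarrow$ be the part that starts at $w_g$. Define
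$$\bar R(S)=\sum_{g\text{ linear}}\lambda_g\operatorname{rev}(\sigma_g,S)+\sum_{g\text{ turning}}\lambda_g\Big[\operatorname{rev}(\sigma_g^\uparrow,S)+\mathbb 1[w_g\notin S]\operatorname{rev}(\sigma_g^\downarrow,S)\Big].\tag{1}$$
Every actual purchase is counted in (1), so $R(S)\le\bar R(S)$. Equality holds if all classes are linear.

**Lemma 3.1.** *For any $H\le n$, we can maximize $\bar R$ over the assortments of height at most $H$ in polynomial time.*

*Proof.* Replace each turning list by its two linear parts, each with weight $\lambda_g$. In the resulting collection of linear lists, let $P_i$ be the weight of the lists that contain $i$. Let $B_{i,j}$ be the weight of those that contain both $i$ and $j$, with $i$ first. Let $Q_i$ be the total probability of the classes that turn at $i$. Set
$$A(i,p)=r_i(P_i-Q_i)-r_iB_{p,i}-r_pB_{i,p},$$
where the last two terms are zero if $p=0$.

The revenue from a linear list is the sum of the revenues of its offered products, minus the revenue of the later product in each pair of consecutive offered products. These pairs are exactly the pairs $\{i,\phi_i(S)\}$, $i\in S$, that lie on the list. Also,
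$$\mathbb 1[w_g\notin S]\operatorname{rev}(\sigma_g^\downarrow,S)=\operatorname{rev}(\sigma_g^\downarrow,S)-r_{w_g}\mathbb 1[w_g\in S].$$
Hence $\bar R(S)=\sum_{i\in S}A(i,\phi_i(S))$.

Let $V_i(p,c)$ be the largest contribution of $T_i$ to this sum when $\phi_i(S)=p$ and $S\cap T_i$ has height at most $c$. Distinguishing whether $i$ is offered gives
$$V_i(p,c)=\max\Big\{A(i,p)+\sum_{j\in C_i}V_j(i,c-1),\ \sum_{j\in C_i}V_j(p,c)\Big\},\tag{2}$$
where the first option requires $c\ge1$. The optimum is $V_{\bar r}(0,H)$. □

### 3.2 Thinning Plans

We first describe deletion on an abstract rooted tree whose nodes have depths between $0$ and $h$. A *plan* with $h$ levels is an array $s=(s_{a,t})_{0\le a<t\le h}$ of probabilities. The root is always kept, and the other nodes are processed from the top down. A node at depth $t$ whose closest kept predecessor has depth $a$ is kept with probability $s_{a,t}$, using a fresh coin.

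The probability $x_t$ that a node at depth $t$ is kept satisfies
$$x_0=1,\qquad x_t=\sum_{a<t}x_a\,s_{a,t}\prod_{a<l<t}(1-s_{a,l}).$$
Define
$$q_a=\prod_{a<l\le h}(1-s_{a,l}),\qquad y_t(s)=\sum_{a<t}x_a\,q_a\,s_{a,t}\qquad(1\le t\le h).$$
Then $y_t(s)\le x_t$. Now let $v,v'$ be distinct siblings at depth $t$, and fix a downward path that starts at $v'$. Summing over the depth $a$ of their closest kept predecessor gives
$$\Pr[\,v\text{ is kept and no node of the path is kept}\,]\ge y_t(s),\tag{3}$$
with equality if the path reaches depth $h$.

We want (3) to be large at all depths, and we may choose the plan at random. We therefore set $\rho_0=1$ and, for $h\ge1$,
$$\rho_h=\max\Big\{\min_t y_t:\ y\in\operatorname{conv}\{y(s):s\text{ is a plan with }h\text{ levels}\}\Big\}.$$

This constant has a dual description. For $\mu\in\mathbb R_+^h$ and $\pi\ge0$, define
$$W_h(\pi)=\pi,\qquad W_{t-1}(\pi)=\max_{0\le s\le1}\big\{sW_t(0)+(1-s)W_t(\pi+\mu_ts)\big\},\tag{4}$$
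and write $W(\mu)=W_0(0)$.

**Proposition 3.2.** *Let $h\ge1$.*

*(a) $W(\mu)=\max_s\sum_t\mu_ty_t(s)$, and $\rho_h$ is the minimum of $W(\mu)$ over probability vectors $\mu$.*

*(b) $\rho_1=1/4$, and $\rho_h\le W(1/h,\dots,1/h)\le\ln(h+1)/h$.*

*(c) For large $h$, we can compute in time polynomial in $h$ a rational plan with $\min_ty_t(s)\ge(\ln h-O(\ln\ln h))/h$.*

*Proof.* See the Appendix. □

### 3.3 Thinning an Assortment

The tree $T$ may be much deeper than $h$. We therefore apply the plan to a smaller tree, built from the assortment.

**Lemma 3.3.** *Let $S$ be an assortment, and let $H\ge1$ be at least the smaller of the turning depth and the height of $S$. Suppose we are given a finitely supported distribution over plans with $H$ levels such that $\mathbb E\,y_t(s)\ge\rho$ for all $t$. Then, with polynomially many arithmetic operations, we can deterministically find $S'\subseteq S$ with $R(S')\ge\rho\bar R(S)$.*

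*Proof.* Call $v\in S$ a *leader* if some turning node lies strictly between $\phi_v(S)$ and $v$. Form a tree $\mathcal L$ on the leaders and the node $0$, in which the parent of a leader is its closest predecessor in $\mathcal L$. Distinct leaders on one root-to-leaf path of $T$ are witnessed by distinct turning nodes on that path. Thus all depths in $\mathcal L$ are at most $H$.

Each $i\in S$ *follows* the closest node of $\mathcal L$ among $i$ and its predecessors. Draw a plan and run it on $\mathcal L$. Let $S'$ consist of the products that follow a kept node. Since $x_t\ge y_t$, each product of $S$ lies in $S'$ with probability at least $\rho$.

We compare $\mathbb E\,R(S')$ with (1), one class at a time. If $i$ is the first product of $S$ on a linear list, or on $\sigma_g^\uparrow$, then the customer buys $i$ whenever $i\in S'$. This recovers a fraction $\rho$ of the corresponding term.

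It remains to consider a turning class $g$ with $w_g\notin S$ for which $\sigma_g^\downarrow$ meets $S$. Let $v$ be the first product of $S$ on $\sigma_g^\downarrow$. The customer buys $v$ on the event
$$\mathcal E=\{v\in S'\text{ and }S'\text{ misses }\sigma_g^\uparrow\}.$$
This event is disjoint from the one used for $\sigma_g^\uparrow$, so it suffices to show that $\Pr[\mathcal E]\ge\rho$.

This is immediate if $S$ misses $\sigma_g^\uparrow$. Otherwise, let $v'$ be the product of $S$ on $\sigma_g^\uparrow$ closest to $w_g$. The products $v$ and $v'$ lie in different branches below $w_g$, and
$$\phi_v(S)=\phi_{v'}(S)=\phi_{w_g}(S).$$
So both are leaders, and they are distinct siblings in $\mathcal L$. Every product of $S$ on $\sigma_g^\uparrow$ follows a leader on $\sigma_g^\uparrow$, and these leaders form a downward path of $\mathcal L$ that starts at $v'$. By (3), $\Pr[\mathcal E]\ge\rho$. We conclude that $\mathbb E\,R(S')\ge\rho\bar R(S)$.

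To remove the randomness, fix a plan in the support. Whether a given class buys a given product is an event that prescribes the fates of certain nodes of $\mathcal L$. The probability of any such prescription can be computed by a bottom-up recursion on $\mathcal L$, whose state is the depth of the closest kept predecessor. We can therefore decide the nodes from the top down by the method of conditional expectations. We do this for each plan in the support and return the best result. □

**Theorem 3.4.** *For every fixed $h\ge0$, there is a deterministic polynomial-time algorithm that, on every instance of turning depth at most $h$, returns an assortment with revenue at least $\rho_hR^*$.*

*Proof.* Use Lemma 3.1 with $H=n$ to find $S$ maximizing $\bar R$. Then $\bar R(S)\ge R^*$. If $h=0$, then $\bar R=R$ and $S$ is optimal.

Let $h\ge1$. By compactness and Carathéodory's theorem, $\rho_h$ is attained by a mixture of $h+1$ plans. The optimal mixtures form a nonempty semialgebraic set defined over $\mathbb Q$, so one of them has real algebraic entries. We build this mixture into the algorithm and apply Lemma 3.3 with $H=h$. All quantities computed are polynomials of degree $O(n)$ in these fixed constants, or ratios of such polynomials. Exact arithmetic and comparisons in the resulting fixed number field take polynomial time. □

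When $h$ is part of the input, we can use the plan of Proposition 3.2(c) instead. This earns a fraction $(\ln h-O(\ln\ln h))/h$ of the optimum in polynomial time.

## 4 General Turning Depth

The turning depth can be linear in $n$, so Theorem 3.4 alone does not give a good bound in terms of $n$. However, Lemma 3.3 also applies to assortments of small height. We show that an optimal assortment splits into a part of small height and a part that a second dynamic program approximates well.

A *connected assignment* is a map $\psi:N\to N\cup\{0\}$ with the following property: if $\psi(i)=v\ne0$, then every node on the path from $i$ to $v$ is assigned to $v$. Let $m(i,v)$ be $r_v$ times the total probability of the classes whose lists start at $i$ and contain $v$, and let $m(i,0)=0$. Set
$$M(\psi)=\sum_{i\in N}m(i,\psi(i)),\qquad S_\psi=\{v\in N:\psi(v)=v\}.$$

**Lemma 4.1.** *Every connected assignment satisfies $R(S_\psi)\ge M(\psi)$. One that maximizes $M$ can be found in polynomial time.*

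*Proof.* Suppose that $\psi(i)=v\neq0$, and that a list starts at $i$ and contains $v$. All nodes of the list up to $v$ are assigned to $v$, so $v$ is the first product of $S_\psi$ on it. This proves the inequality.

A map $\psi$ is connected exactly when the following holds for every node $i$ and child $j$: either $\psi(i)=\psi(j)$, or else $\psi(i)\notin T_j$ and $\psi(j)\in T_j\cup\{0\}$. Let $Z_i(v)$ be the largest contribution of $T_i$ under these conditions when $\psi(i)=v$. Let $Z_i^*=\max_{v\in T_i\cup\{0\}}Z_i(v)$. Then
$$Z_i(v)=m(i,v)+\sum_{j\in C_i}\begin{cases}Z_j(v)&v\in T_j,\\ \max\{Z_j(v),Z_j^*\}&v\notin T_j,\end{cases}\tag{5}$$
and the optimum is $Z_{\bar r}^*$. □

**Theorem 4.2.** *There is a deterministic polynomial-time algorithm that, on every instance, returns an assortment with revenue at least*
$$(1-o(1))\,\frac{(\ln\ln n)^2}{\ln n}\,R^*,$$
*where the $o(1)$ term depends only on $n$.*

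*Proof.* We may assume that $n$ is large. Put
$$\kappa=2+\left\lfloor\frac{\ln n}{(\ln\ln n)^3}\right\rfloor,\qquad H=\lceil\log_\kappa n\rceil.$$
Let $M^*$ be the maximum of $M$, and let $\bar R_H$ be the maximum of $\bar R$ over assortments of height at most $H$. We claim that
$$R^*\le\bar R_H+(\kappa+1)M^*.\tag{6}$$
Let $S^*$ be optimal. Call $v\in S^*$ *heavy* if $\kappa|T_v|\ge|T_{\phi_v(S^*)}|$, and *light* otherwise.

*Light products.* Along a root-to-leaf path, the subtree size falls by a factor of more than $\kappa$ at each light product. Hence the set $S_L$ of light products has height at most $H$. A customer who buys a light product from $S^*$ also buys it from $S_L$. The light products therefore earn at most $R(S_L)\le\bar R(S_L)\le\bar R_H$.

*Heavy products.* Let $K$ be a connected component of $T-S^*$. The products of $S^*$ whose parents lie in $K$ have the same closest offered predecessor $p$. Their subtrees are disjoint subsets of $T_p$, so at most $\kappa$ of them are heavy. At most one other product of $S^*$ is adjacent to $K$, namely the parent of its top node. Thus at most $\kappa+1$ heavy products are adjacent to $K$.

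Assign every product of $S^*$ to itself. Assign all of $K$ to the adjacent heavy product $v$ that maximizes $\sum_{i\in K}m(i,v)$, or to $0$ if there is none. This is a connected assignment $\psi$. A customer who buys a heavy product $v$ starts either at $v$ or in a component adjacent to $v$. The heavy products therefore earn at most $(\kappa+1)M(\psi)$, which proves (6).

The algorithm returns the better of two assortments. The first comes from Lemma 4.1 and earns at least $M^*$. The second comes from Lemmas 3.1 and 3.3, using the $H$-level plan of Proposition 3.2(c). It earns at least $(1-o(1))(\ln H/H)\bar R_H$. By (6), the approximation factor is at most
$$\kappa+1+(1+o(1))\frac{H}{\ln H}.$$
Since $H\sim\ln n/\ln\ln n$, this equals $(1+o(1))\ln n/(\ln\ln n)^2$. □

### 4.1 Cardinality Constraints

**Corollary 4.3.** *Theorems 3.4 and 4.2 remain true when at most $C$ products may be offered and $R^*$ denotes the constrained optimum.*

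*Proof.* As in Section 3.2 of [15], add to (2) and (5) a state that bounds the number of products offered in $T_i$. This budget can be divided among the children one child at a time, so both recursions remain polynomial. Thinning only deletes products and hence preserves feasibility. The comparison assortments $S^*$, $S_L$ and $S_\psi$ in the proofs are subsets of $S^*$, so they are feasible. □

## 5 Hardness of Approximation

A *Label Cover* instance consists of a bipartite multigraph with edge set $E$, left labels $[k]$, right labels $[q]$, and a map $\operatorname{proj}_e:[k]\to[q]$ for each edge. A labeling satisfies $e$ if $\operatorname{proj}_e$ sends the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem [4] and parallel repetition [17].

> Given a 3-CNF formula with $m\ge2$ clauses and $\gamma\in(0,1/2]$, one can construct in time $m^{O(\log(1/\gamma))}$ a Label Cover instance whose value is $1$ if the formula is satisfiable and at most $\gamma$ otherwise.

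The Projection Games Conjecture [14] implies that, for some $c_0>0$, time $m^{O(1)}$ suffices whenever $\gamma\ge m^{-c_0}$. ETH implies that satisfiability of such formulas cannot be decided in time $2^{o(m)}$ [11]. These two assumptions are used only in Theorem 5.4.

We first convert Label Cover into a more convenient form. For a distribution $\nu$ and a function $f$, write $\nu(f)$ for the expectation of $f$ under $\nu$.

**Lemma 5.1.** *Let $1/\delta\ge2$ be an integer. From a Label Cover instance we can construct, in time polynomial in its size and $1/\delta$, finite sets $U,\mathcal B$ and distributions $\nu_{b,j}$ on $U$, for $b\in\mathcal B$ and $j\in[k]$, with the following properties.*

*(a) If the value is $1$, there are a set $F\subseteq U$ with $|F|\le\delta|U|$ and labels $j(b)$ such that every $\nu_{b,j(b)}$ is supported on $F$.*

*(b) If the value is at most $\delta^3$, then every $f:U\to[0,1]$ with uniform average $\bar f$ satisfies*
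$$\mathbb E_{b\in\mathcal B}\max_j|\nu_{b,j}(f)-\bar f|\le\delta.$$

*Proof.* See the Appendix. □

We now build an assortment instance. Fix integers $h,D\ge1$ and a rational probability vector $\mu\in\mathbb R^h_+$.

*Tree.* Let $\mathcal C=\{0,1\}^D\times U\times\mathcal B$. There is a product, called a *hub*, for every word over the alphabet $\mathcal C$ of length at most $h$. The empty word is the root. For each word $z$ of length less than $h$ and each $c\in\mathcal C$, we join hub $z$ to hub $zc$ by the chain
$$z,\ (zc,1),\ (zc,2),\ \dots,\ (zc,k),\ zc.$$
The number of products satisfies $2^h\le n\le2(k+1)|\mathcal C|^h$.

*Revenues.* Put $\Lambda=k/\delta$. Hubs have revenue $1$. If $zc$ has length $t$ and $c=(\omega,u,b)$, then $(zc,j)$ has revenue
$$\Lambda^{((h-t)2^D+\omega)k+j},$$
where $\omega$ is read as a binary integer.

*Customers.* A *random prefix* $\theta$ is obtained by choosing a length uniformly from $\{0,\dots,D-1\}$ and then a uniform binary string of that length. Let $\mathcal C_\theta$ be the set of letters whose first component begins with $\theta$. For each $t\in[h]$ and $j\in[k]$, consider the following experiment.

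1. Choose a uniform word $z$ of length $t-1$, a random prefix $\theta$, and a uniform letter $c=(\omega,u,b)\in\mathcal C_{\theta1}$.
2. Choose $c'=(\omega',u',b')$, where $\omega'$ is a uniform extension of $\theta0$, $u'$ is drawn from $\nu_{b,j}$, and $b'$ is uniform.
3. Choose a uniform leaf $\zeta$ among the words of length $h$ that begin with $zc'$. Output the path from $\zeta$ to the *target* $(zc,j)$.

Each output is a preference list. Its weight is $\mu_t$ times its probability, divided by the revenue of its target. Normalizing the weights to sum to one scales all expected revenues equally, so we omit this step.

Since $\omega'<\omega$, the list turns at hub $z$. The turning depth is therefore at most $h$. There are at most $n^2$ distinct lists, and the instance can be written down in time polynomial in $n$ and the encoding length of $\mu$.

**Proposition 5.2.** *If the Label Cover value is $1$, then $R^*\ge(1-\delta)^h$. If it is at most $\delta^3$, then*
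$$R^*\le\min\{W(\mu)+D^{-1/2},\ 4W(\mu)\}+2\delta.$$

*Proof.* Every product on a list other than its target is a hub, lies on a deeper chain, lies on the chain of $zc'$ with $\omega'<\omega$, or precedes the target on the target's own chain. In each case its revenue is at most $1/\Lambda$ times that of the target. Purchases of non-targets therefore earn at most $\sum_{t,j}\mu_t/\Lambda=\delta$ in total. Purchases of targets earn exactly
$$\sum_t\mu_t\sum_j\Pr[\text{the target is bought in experiment }(t,j)].\tag{7}$$

*Case 1: the value is $1$.* Take $F$ and $j(\cdot)$ from Lemma 5.1(a). Call a word *clear* if none of its letters has its $U$-component in $F$. For every clear word $zc$ with $c=(\omega,u,b)$, offer $(zc,j(b))$. Offer nothing else.

Suppose that $zc$ is clear and $j=j(b)$. Then $u'\in F$, so nothing is offered between $\zeta$ and $z$, and the target is bought. The word $zc$ is clear with probability at least $(1-\delta)^t$. Thus (7) is at least $(1-\delta)^h$.

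*Case 2: the value is at most $\delta^3$.* Fix an assortment. Deleting its hubs cannot decrease (7), so assume that it has none. Call a nonempty word *marked* if a product on its chain is offered. Let $\xi(z)$ be the probability that the path from hub $z$ to a uniform leaf below it contains no offered product. For nonempty $z$, put $f(z)=0$ if $z$ is marked and $f(z)=\xi(z)$ otherwise. Then $\xi=1$ at the leaves, and $\xi(z)=\mathbb E_cf(zc)$ at all other hubs.

Fix a word $z$ of length $t-1$. Let $s_\theta$ be the fraction of $c\in\mathcal C_\theta$ for which $zc$ is marked, and let $f_\theta$ be the average of $f(zc)$ over $\mathcal C_\theta$. Define
$$G(z)=\mathbb E_\theta[s_\theta f_\theta].$$
We first bound (7) in terms of $G$, and then bound $G$ using the recursion (4).

Condition on $z$ and $\theta$. Let $\tilde f(u')$ be the average of $f(z(\omega',u',b'))$ over the choices of $\omega'$ and $b'$ in step 2. Its uniform average is $f_{\theta0}$. Given $c$, a target on the chain of $zc$ can be bought only if $zc$ is marked, and only for the first offered position $j$. For that $j$, the purchase probability is $\nu_{b,j}(\tilde f)$. Since $b$ is uniform, Lemma 5.1(b) gives
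$$\sum_j\Pr[\text{the target is bought}\mid z,\theta]\le s_{\theta1}f_{\theta0}+\delta.\tag{8}$$

Because $s_\theta=(s_{\theta0}+s_{\theta1})/2$, and likewise for $f$, we have $s_{\theta1}f_{\theta0}\le4s_\theta f_\theta$. We also have
$$s_{\theta1}f_{\theta0}\le s_\theta f_\theta+|s_{\theta1}-s_\theta|+|f_{\theta0}-f_\theta|.$$
As the bits of a uniform string are revealed, $s_\theta$ is a martingale with values in $[0,1]$. Its next increment has absolute value $|s_{\theta1}-s_\theta|$. The expected squares of its $D$ increments sum to at most $1/4$, so
$$\mathbb E_\theta|s_{\theta1}-s_\theta|\le\frac1{2\sqrt D}.$$
The same bound holds for $f$. Averaging (8), we find that (7) is at most $\min\{Y+D^{-1/2},4Y\}+\delta$, where
$$Y=\sum_t\mu_t\,\mathbb E_{|z|=t-1}G(z).$$

It remains to show that $Y\le W(\mu)$. Put $Y(z)=0$ at the leaves, and $Y(z)=\mu_tG(z)+\mathbb E_cY(zc)$ when $|z|=t-1$. Then $Y$ is the value at the root. We prove by backward induction on $|z|$ that
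$$Y(z)+\pi\xi(z)\le W_{|z|}(\pi)\qquad\text{for all }\pi\ge0.\tag{9}$$
At a leaf, both sides equal $\pi$. Let $|z|=t-1$, and fix $\theta$. By the induction hypothesis, the quantity
$$Y(zc)+(\pi+\mu_ts_\theta)f(zc)$$
is at most $W_t(0)$ if $zc$ is marked, and at most $W_t(\pi+\mu_ts_\theta)$ otherwise. Its average over $c\in\mathcal C_\theta$ is therefore at most
$$s_\theta W_t(0)+(1-s_\theta)W_t(\pi+\mu_ts_\theta)\le W_{t-1}(\pi).$$
Now average over $\theta$. The letter $c$ becomes uniform in $\mathcal C$, so the average of the quantity is $\mathbb E_cY(zc)+\pi\xi(z)+\mu_tG(z)$. This proves (9). Taking the root and $\pi=0$ gives $Y\le W(\mu)$. □

**Theorem 5.3.** *For every fixed $h\ge1$ and $\epsilon>0$, it is NP-hard to find an assortment with revenue at least $(\rho_h+\epsilon)R^*$ on instances of turning depth at most $h$.*

*Proof.* By Proposition 3.2(a), $W$ is continuous, and there is a rational probability vector $\mu$ with $W(\mu)\le\rho_h+\epsilon/2$. Choose constants $D$ and $\delta$ such that
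$$W(\mu)+D^{-1/2}+2\delta<(\rho_h+\epsilon)(1-\delta)^h.$$
Apply the construction to Label Cover with $\gamma=\delta^3$. It takes polynomial time because $h,D,\mu$ and $\delta$ are constants. By Proposition 5.2, the revenue of an assortment as in the statement decides satisfiability. □

**Theorem 5.4.** *Assume ETH. There is a constant $c>0$ such that no polynomial-time algorithm has approximation factor at most $c\ln n/(\ln\ln n)^3$ for all large $n$. If the Projection Games Conjecture also holds, the same is true with $(\ln\ln n)^2$ in place of $(\ln\ln n)^3$.*

*Proof.* Given a formula with $m$ clauses, take $h=\lfloor\sqrt m\rfloor$, $D=1$, $\delta=1/h$, $\gamma=h^{-3}$ and uniform $\mu$. By Propositions 5.2 and 3.2(b), satisfiable formulas give $R^*\ge1/4$, while unsatisfiable formulas give
$$R^*\le\frac{4\ln(h+1)+2}{h}.$$
For large $m$, the ratio of these bounds exceeds $h/(17\ln h)$.

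Both $k$ and $|\mathcal C|$ are at most $\exp(O(\ln^2h))$. Hence $h\ln2\le\ln n=O(h\ln^2h)$, and
$$\frac{\ln n}{(\ln\ln n)^3}=O\Big(\frac h{\ln h}\Big).$$
For small enough $c$, the supposed algorithm would therefore decide satisfiability. Its total running time would be $\exp(O(\sqrt m\ln^2m))=2^{o(m)}$, contrary to ETH.

Under the Projection Games Conjecture, take instead $h=\lfloor m^\eta\rfloor$ with $\eta=\min\{1/2,c_0/3\}$. Then $\gamma\ge m^{-c_0}$, so $k$ and $|\mathcal C|$ are $h^{O(1)}$. Now $\ln n=O(h\ln h)$, which gives $\ln n/(\ln\ln n)^2=O(h/\ln h)$. The same argument applies. □

## 6 Conclusion

We extended assortment optimization under the tree choice model from linear paths to all paths. At every fixed turning depth $h$, the best fraction of the optimal revenue that a polynomial-time algorithm can guarantee is exactly $\rho_h$, unless P = NP. Without a bound on $h$, the best factor is $\Theta(\ln n/(\ln\ln n)^2)$ under ETH and the Projection Games Conjecture.

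Two questions remain. Under ETH alone, our bounds for general instances differ by a factor of order $\ln\ln n$. Also, our hard instances have large degrees and widely separated revenues. It would be useful to know how the thresholds change when either is bounded.

## Appendix: Proofs

### Proof of Proposition 3.2

(a) Unrolling (4) from $W_a(0)$ gives
$$W_a(0)=\max_{s_{a+1},\dots,s_h}\Big\{\sum_{t>a}s_t\prod_{a<l<t}(1-s_l)\,W_t(0)+\prod_{l>a}(1-s_l)\sum_{t>a}\mu_ts_t\Big\}.\tag{10}$$

Given a plan, consider the Markov chain on $\{0,\dots,h\}$ that jumps from $a$ to $t>a$ with probability $s_{a,t}\prod_{a<l<t}(1-s_{a,l})$ and stops with probability $q_a$. Give it a reward of $q_a\sum_{t>a}\mu_ts_{a,t}$ when it visits $a$. Started at $0$, it visits $a$ with probability $x_a$, so its expected total reward is $\sum_t\mu_ty_t(s)$.

The expected rewards from the different starting states satisfy (10), with row $a$ of the plan in place of the maximization. By backward induction they are at most $W_a(0)$, with equality when every row is a maximizer. Hence $W(\mu)=\max_s\sum_t\mu_ty_t(s)$. The minimax theorem, applied to the probability simplex and the compact convex set $\operatorname{conv}\{y(s)\}$, gives $\rho_h=\min_\mu W(\mu)$.

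(b) For $h=1$ we have $y_1=s_{0,1}(1-s_{0,1})$, so $\rho_1=1/4$.

By (a), $W$ is positively homogeneous. It therefore suffices to show that $W(1,\dots,1)\le\ln(h+1)$. For this choice of $\mu$, we claim that
$$W_t(\pi)\le\ln(h+1)+\frac{e^\pi-t-1}{h+1}.$$
For $t=h$, this is the inequality $\ln z\le z-1$ at $z=e^\pi/(h+1)$. The step from $t$ to $t-1$ follows from (4) and
$$s+(1-s)e^{\pi+s}\le1+e^\pi,$$
which holds because $(1-s)e^s\le1$. Taking $t=0$ and $\pi=0$ proves the bound.

(c) Put $J=\lceil\ln^2h\rceil$, $L=\lceil h/J\rceil$ and $K=\lceil L/\ln h\rceil$. We define a plan with $LJ\ge h$ levels. Restricting it to the first $h$ levels can only increase $y_1,\dots,y_h$.

Divide the positive depths into blocks $1,\dots,L$ of $J$ consecutive depths, and let the root form block $0$. Define
$$\tau_\beta=1-(L+K-\beta+1)^{-1/J}.$$
For $t$ in block $\beta$, set $s_{a,t}=\tau_\beta$ if $a$ lies in block $\beta-1$ or $\beta$, and set $s_{a,t}=0$ otherwise.

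Fix a path from the root to depth $LJ$. If block $\beta-1$ contains a kept node of the path, then block $\beta$ contains none with probability $1/(L+K-\beta+1)$. In that event, no later node of the path is kept. The probability that $\beta$ is the first block without a kept node is thus
$$\prod_{l=1}^{\beta-1}\frac{L+K-l}{L+K-l+1}\cdot\frac1{L+K-\beta+1}=\frac1{L+K}.$$
Given this event, a sibling of any path node in block $\beta$ is kept with probability $\tau_\beta$. The equality case of (3) gives
$$y_t\ge\frac{\tau_\beta}{L+K}\ge\frac{1-K^{-1/J}}{L+K}.$$

Now $\ln K=\ln h-O(\ln\ln h)$, $(\ln K)/J\le1/\ln h$, and $J(L+K)=h(1+O(1/\ln h))$. Using $1-e^{-z}\ge z(1-z/2)$, we obtain $y_t\ge(\ln h-O(\ln\ln h))/h$.

Finally, round the entries of the restricted plan to multiples of $h^{-3}$. The event that defines $y_t$ involves $h+1$ coins. Coupling the coins shows that $y_t$ changes by at most $(h+1)/h^3$. □

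### Proof of Lemma 5.1

Delete isolated vertices. Taking disjoint copies of the instance preserves its value, so we may assume that $|E|\ge q$. Choose a prime $p$ with $|E|/\delta\le p\le2|E|/\delta$. Identify the right vertices with distinct elements of $\mathbb F_p$, and do the same for the right labels.

Let $U=\mathbb F_p^3$. For a right vertex $a$ and a right label $i$, put
$$U_{a,i}=\{u\in U:\ u_0+au_1+iu_2\in\{1,\dots,\deg(a)\}\}.$$
This set has density $\deg(a)/p\le\delta$. No two of the vectors $(1,a,i)$ are proportional, so the sets $U_{a,i}$ are pairwise independent events under the uniform distribution.

Let $\mathcal B=E$. To sample from $\nu_{b,j}$, choose a uniform edge $e$ among those with the same left endpoint as $b$. Let $a$ be its right endpoint, and choose a uniform point of $U_{a,\operatorname{proj}_e(j)}$.

(a) Take a labeling that satisfies every edge, and let $i(a)$ be the label of the right vertex $a$. Set $F=\bigcup_aU_{a,i(a)}$, which has density at most $|E|/p\le\delta$. Let $j(b)$ be the label of the left endpoint of $b$. Then $\nu_{b,j(b)}$ is supported on $F$.

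(b) Let $d(a,i)$ be the average of $f$ on $U_{a,i}$ minus $\bar f$, and put $z_a=\sum_id(a,i)^2$. The centered and normalized indicators of the sets $U_{a,i}$ are orthonormal. The coefficient of $f$ on the one for $(a,i)$ is $d(a,i)\sqrt{P/(1-P)}$, where $P=\deg(a)/p$. Bessel's inequality gives
$$\sum_a\frac{\deg(a)}p\,z_a\le\operatorname{Var}f\le\frac14.$$
So if $a$ is the right endpoint of a uniform edge $e$, then $\mathbb E_e\,z_a\le p/(4|E|)\le1/(2\delta)$.

The distribution $\nu_{b,j}$ depends on $b$ only through its left endpoint. Give each left vertex a label $j$ that maximizes $|\nu_{b,j}(f)-\bar f|$. For an edge $e$ with left label $j$ and right endpoint $a$, write $d_e=d(a,\operatorname{proj}_e(j))$. By the triangle inequality,
$$\mathbb E_b\max_j|\nu_{b,j}(f)-\bar f|\le\mathbb E_e|d_e|.$$

Give each right vertex $a$ the label $i$ with probability $d(a,i)^2/z_a$, or an arbitrary label if $z_a=0$. The expected fraction of satisfied edges is at least $\mathbb E_e[d_e^2/z_a]$, where $0/0=0$. This quantity is therefore at most $\delta^3$. By the Cauchy–Schwarz inequality,
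$$(\mathbb E_e|d_e|)^2\le\mathbb E_e[d_e^2/z_a]\cdot\mathbb E_e\,z_a\le\delta^2/2,$$
which proves (b). □

## References

[1] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel and A. Scott. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory* 55, 2007.

[2] A. Aouad, V. Farias and R. Levi. Assortment optimization under consider-then-choose choice models. *Management Science* 67(6):3368–3386, 2021.

[3] A. Aouad, V. Farias, R. Levi and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6):1661–1669, 2018.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555, 1998.

[5] M.-F. Balcan and A. Blum. Approximation algorithms and online mechanisms for item pricing. *Theory of Computing* 3, 2007.

[6] I. Bárány, J. Edmonds and L. A. Wolsey. Packing and covering a tree by subtrees. *Combinatorica* 6, 1986.

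[7] J. Feldman, A. Paul and H. Topaloglu. Assortment optimization with small consideration sets. *Operations Research* 67, 2019.

[8] I. Gamzu and D. Segev. A sublogarithmic approximation for highway and tollbooth pricing. *ICALP*, 2010.

[9] V. Guruswami, R. Manokaran and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *FOCS*, 2008.

[10] D. Honhon, S. Jonnalagedda and X. A. Pan. Optimal algorithms for assortment selection under ranking-based consumer choice models. *Manufacturing & Service Operations Management* 14, 2012.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[12] R. Khandekar, T. Kimbrel, K. Makarychev and M. Sviridenko. On hardness of pricing items for single-minded bidders. *APPROX*, 2009.

[13] E. Lee. Hardness of graph pricing through generalized Max-Dicut. *STOC*, 2015. arXiv:1405.0740.

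[14] D. Moshkovitz. The Projection Games Conjecture and the NP-hardness of ln n-approximating Set-Cover. *Theory of Computing* 11(7):221–235, 2015.

[15] A. Paul, J. M. Davis and J. Feldman. Revenue management under a nonparametric ranking based choice model. Manuscript, September 28, 2015.

[16] A. Paul, J. Feldman and J. M. Davis. Assortment optimization and pricing under a nonparametric tree choice model. *Manufacturing & Service Operations Management* 20:550–565, 2018.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.
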